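\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SNR}{\operatorname{SNR}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Benign Overfitting in Adversarially Trained Vision Transformers:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is a standard defense for Vision Transformers (ViTs). Zhang et al.\ (2026) state a benign overfitting theorem for it: a two-layer ViT reaches small robust training loss together with exponentially small clean and robust test error. We show that this theorem is false as stated, and we give short, self-contained proofs of two corrected forms. The fault lies in the initial scale of the query and key matrices, at which an adversary can steer the attention throughout training. With a smaller scale, and no other change, all three bounds hold over the whole range of perturbation radii. With the original scale and a much smaller radius, the attention learns to select the signal, and both test errors are at most $1/d$ in dimension $d$. Each form is proved by a single induction.
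\end{abstract}

\section{Introduction}

Vision Transformers \cite{vit} classify an image by letting its patches attend to one another. Like other networks, they can be fooled by small perturbations, and the usual remedy is to train on worst-case perturbations of the data \cite{madry}. \emph{Benign overfitting} \cite{bartlett} occurs when a model fits a noisy sample and still generalizes. Under adversarial training it is known for linear classifiers \cite{chen} and two-layer networks \cite{wang24}.

Zhang, Ding, Fu, Zhang and Wang \cite[Theorem 4.2]{zhang} state such a result for a two-layer ViT. Their argument extends that of Jiang et al.\ \cite{jiang}. It follows fourteen families of coefficients through three stages of training, using eleven auxiliary claims.

No proof of that theorem at full strength is possible, because each of its three bounds fails for parameters that satisfy its hypotheses. We prove this, and we give simple proofs of corrected statements.
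\begin{enumerate}
\item \textbf{One hypothesis changed, all three bounds kept.} If the query and key matrices start at a smaller scale, the bounds of \cite{zhang} hold with the same radii, signal-to-noise ratios and training time (Theorem~\ref{thm:main}, Case A). The attention then stays nearly uniform.
\item \textbf{The original initialization kept.} For a much smaller radius, the attention concentrates on the signal and the robust loss converges in the claimed time. The test errors are at most $1/d$ (Theorem~\ref{thm:main}, Case B).
\item \textbf{A correction is necessary.} At the original initialization and the radii considered in \cite{zhang}, the robust test error stays close to $1$ and the robust training loss can stay at or above $\log 2$. The clean test bound fails even without an adversary (Theorem~\ref{thm:neg}).
\end{enumerate}

\section{Related Work}

\textbf{Benign Overfitting in Attention Models.}
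The architecture and the parameter regime come from Jiang et al.\ \cite{jiang}, who study clean training on a slightly different distribution. We use two of their ideas. The first is that the softmax gradient has a fixed sign pattern once the signal token has a dominant value. The second is to bound a logarithmically growing quantity through its exponential. Models with label noise are studied in \cite{magen,sakamoto,yzhang}. We know of no earlier correction or simplification of \cite{zhang}.

\textbf{Benign Overfitting under Adversarial Training.}
Chen, Cao and Gu \cite{chen} treat linear classifiers. They use the closed form of the linear adversary and a bound on the ratio between sample losses, which goes back to Chatterji and Long \cite{chatterji}. Case A adapts both tools. Wang, Zhang and Arora \cite{wang24} treat two-layer networks.

\textbf{Initialization and Robustness.}
Random networks have adversarial examples \cite{daniely,bubeck}, and so do two-layer networks that remain near their initialization \cite{wang22,dohmatob}. Lovisotto et al.\ \cite{lovisotto} attack ViTs by drawing all queries to one key, and relate this to large singular values of the query--key product. Theorem~\ref{thm:neg} combines these mechanisms. The additional step is to prove that adversarial training does remain near the initialization.

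\section{Problem Setup}

We use the setting of \cite{zhang}, with the $\ell_2$ perturbations for which their theorem is stated.

\textbf{Notations.}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$ and $\|w_O\|$ below. They may change between occurrences. The dimension $d$ is larger than a suitable such constant.

\begin{definition}[Data Generation Model]
Fix orthogonal vectors $\mu_+,\mu_-\in\R^d$ of common norm $\|\mu\|$. A sample $(X,y)$ has a uniform label $y\in\{\pm1\}$ and tokens $x_1,\dots,x_M$. The signal token is $x_1=\mu_y$. The noise tokens $x_j=\xi_j$, $j\ge2$, are independent $\mathcal N(0,\sigma_p^2I)$ vectors in $\{\mu_+,\mu_-\}^\perp$. We put
\[
\SNR=\frac{\|\mu\|}{\sigma_p\sqrt d},\qquad B=\max\{\|\mu\|,\sigma_p\sqrt d\}.
\]
\end{definition}

\textbf{Two-layer Transformer.}
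The weights are $\theta=(Q,K,W_V)$, with $Q,K\in\R^{d\times d_h}$ and $W_V\in\R^{d\times d_v}$. The vector $w_O\in\R^{d_v}$ is fixed. With $v=W_Vw_O$, the logits, attention weights and output are
\[
z_{lj}=x_l^\top QK^\top x_j,\qquad
p_{lj}=\frac{e^{z_{lj}}}{\sum_i e^{z_{li}}},\qquad
a_j=\frac1M\sum_l p_{lj},\qquad
f(X,\theta)=\sum_j a_j\ip{x_j}{v}.
\]

\textbf{Robust Loss.}
A \emph{perturbation} $\tilde X$ of $X$ moves each token by at most $\tau$. Given independent training samples $(X_n,y_n)_{n=1}^N$ and $\ell(z)=\log(1+e^{-z})$, let
\[
m_n=\min_{\tilde X_n}y_nf(\tilde X_n,\theta),\qquad L_S^{\rob}(\theta)=\frac1N\sum_n\ell(m_n).
\]
The clean test error $L_D(\theta)$ is the probability that $yf(X,\theta)\le0$ for a fresh sample. The robust test error $L_D^{\rob}(\theta)$ is the probability that this holds for some perturbation of the sample.

\textbf{Adversarial Training.}
The initial entries are independent centered Gaussians, with variance $\sigma_h^2$ in $Q,K$ and $\sigma_V^2$ in $W_V$. Step $t$ chooses any minimizers $\tilde X_n$ in the definition of $m_n$, holds them fixed, and sets
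\[
\theta_{t+1}=\theta_t-\frac\eta N\sum_n\nabla_\theta\,\ell\big(y_nf(\tilde X_n,\theta_t)\big).
\]

\section{Main Results}

We first list the hypotheses of \cite{zhang} other than those on $\sigma_h$ and $\tau$. We make their unspecified logarithmic factors explicit.

\begin{condition}\label{cond}
Let $0<\delta\le1/d$ and $\lambda=\log(6N^2M^2/\delta)$, and let $C_0$ be a sufficiently large constant. Assume:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $d\ge\lambda^{10}\epsilon^{-2}N^2d_h$ and $d_h\ge\lambda^{10}\max\{\SNR^4,\SNR^{-4}\}N^2\epsilon^{-2}$;
\item $N\ge\lambda^{10}$ and $0<\epsilon\le\lambda^{-10}$;
\item $M\ge2$, $M=\Theta(1)$ and $\|w_O\|=\Theta(1)$;
\item $\eta\le B^{-2}d_h^{-1/2}$;
\item $\sigma_V\le\|w_O\|^{-1}B^{-1}d_h^{-1/4}d^{-1/2}$;
\item $N\cdot\SNR^2\ge C_0$, and the training time $T$ satisfies $C_0/\epsilon\le\eta\|\mu\|^2T\le\lambda/\epsilon$.
\end{enumerate}
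\end{condition}

Item (6) allows the time $T=\Theta(\eta^{-1}\epsilon^{-1}\|\mu\|^{-2}\|w_O\|^{-2})$ used in \cite{zhang}. That paper also assumes
\begin{equation}\label{window}
\lambda^{-2}\le B^2\sqrt{d_h}\,\sigma_h^2\le\lambda^{-3/2},
\end{equation}
and claims that, with probability at least $1-1/d$,
\begin{equation}\label{claims}
L_S^{\rob}(\theta_T)\le\epsilon,\qquad
L_D(\theta_T)\le e^{-cd\SNR^2},\qquad
L_D^{\rob}(\theta_T)\le e^{-cd\SNR^2(1-\tau/\|\mu\|)^2}.
\end{equation}
Its first case is $\tau=O(\|\mu\|/\log d_h)$, where the attention is said to be trainable. Its second case covers larger $\tau=O(\|\mu\|)$ when $N\cdot\SNR^2=\Omega(1/\epsilon)$, where the attention is said to stay uniform. The corrected theorem is as follows.

\begin{theorem}[Benign Overfitting, Corrected]\label{thm:main}
Under Condition~\ref{cond}, the following hold with probability at least $1-\delta$.

\textbf{Case A.} Suppose that $\tau\le c\|\mu\|$ and that \eqref{window} is replaced by
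\begin{equation}\label{small}
\sigma_h^2\le\frac{\min\{1,\SNR\}^5}{\|\mu\|^2d}\,e^{-C\log^2(1/\epsilon)}.
\end{equation}
Then all three bounds in \eqref{claims} hold, and in fact $L_D^{\rob}(\theta_T)\le e^{-cd\SNR^2}$. At all times $t\le T$, every perturbed training sample has $p_{lj}=1/M+O(\epsilon^4)$.

\textbf{Case B.} Suppose that \eqref{window} holds and $\tau\le B/\sqrt d$. Then
\[
L_S^{\rob}(\theta_T)\le\epsilon,\qquad L_D(\theta_T)\le L_D^{\rob}(\theta_T)\le\delta.
\]
At time $T$, every perturbed training sample has $p_{l1}\ge1-\epsilon$ for all $l$.
\end{theorem}

\textbf{The size of the correction.}
Case A covers the radii of both cases of \cite{zhang}, and it does not need $N\cdot\SNR^2=\Omega(1/\epsilon)$. Some restriction on the constant in $\tau\le c\|\mu\|$ is unavoidable, since at $\tau=\|\mu\|/\sqrt2$ both signals can be moved to their midpoint. Relative to \cite{jiang}, the paper \cite{zhang} divides $\sigma_V$ by $\sqrt d$ and leaves $\sigma_h$ unchanged. Dividing $\sigma_h$ by $\sqrt d$ as well gives \eqref{small} whenever $\log^2(1/\epsilon)\le c\log d_h$.

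The next theorem shows that \eqref{window} and \eqref{claims} cannot both be kept.

\begin{theorem}[Failure at the Original Initialization]\label{thm:neg}
Under Condition~\ref{cond} and \eqref{window}, with probability at least $1-\delta$ the following hold for every $t\le T$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\|\mu\|/\sqrt N\le\tau\le\|\mu\|$, then $L_D^{\rob}(\theta_t)\ge1-\delta$. If also $\tau\ge8\sigma_p\sqrt{d/N}$, then $L_S^{\rob}(\theta_t)\ge\log2$.
\item If $\tau=0$ and $\sigma_V\ge d^{-2}\|\mu\|^{-1}$, then $L_D(\theta_t)\ge\exp(-Cd_h\max\{1,\SNR^2\})$.
\end{enumerate}
\end{theorem}

\textbf{An explicit counterexample.}
Let $N\to\infty$ with
\[
M=2,\quad \|\mu\|=\SNR=1,\quad \epsilon=N^{-1/2},\quad d_h=N^4,\quad d=N^8,\quad \delta=\eta=\sigma_V=1/d,
\]
and take $\sigma_h$ as in \eqref{window}. These parameters satisfy the hypotheses of \cite{zhang}, whatever constants and logarithms those hide. Part (a) contradicts the first and third bounds in \eqref{claims} for every $\tau\in[8/\sqrt N,1]$, a range that meets both cases. Part (b) contradicts the second bound, because $d_h=\sqrt d$.

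\textbf{Comparison with the original statement.}
Case A keeps the three bounds, but its attention is not learned. Case B has learned attention, but a smaller radius and a weaker test bound. We do not treat initial scales between \eqref{small} and \eqref{window}, nor radii between $B/\sqrt d$ and $\|\mu\|/\sqrt N$ under \eqref{window}.

One could read ``sufficiently small $\delta$'' in \cite{zhang} as allowing the $\delta$ in \eqref{window} to be chosen after all other parameters. Then \eqref{window} implies \eqref{small}, and Case A proves \eqref{claims} as printed. This requires $\log(1/\delta)$ to be at least a power of $d$, so we do not take it to be the intended reading.

\section{Proof Sketch}

We describe the three arguments here. The appendices give complete proofs and use no result of \cite{zhang} or \cite{jiang}. Stacking $Q$ over $K$ gives a matrix $Z$ with the update $Z_{t+1}=(I+H_t)Z_t$, where $H_t$ is symmetric. Both cases of Theorem~\ref{thm:main} rest on this identity.

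\subsection{Following the Smallest Margin}
While $Z$ is small, the model is nearly linear in the mean token, and samples with the same label have nearly the same margin. The smaller of the two class margins then grows at least like $\log t$. This gives $\sum_t\|H_t\|=O(\log^2(1/\epsilon))$, so $Z$ remains small under \eqref{small}. The final margin is proportional to $\|v\|$, and a Gaussian tail bound gives the test error.

\subsection{A Change of Sign Makes the Attention Monotone}
Reverse the sign of every noise key. When the signal has the dominant value, $H_t$ becomes, up to a negligible error, a nonnegative combination of query--key products. Hence \emph{all} inner products among queries and keys are nearly nondecreasing. Such changes of sign are standard in the theory of cooperative systems \cite{smith}. Here the resulting inequality replaces the separate estimates for each kind of query and key. It also covers every perturbation and a fresh test sample at once.

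\subsection{Why the Original Initialization Fails}
The signal query $Q_0^\top\mu_y$ has norm about $\|\mu\|\sigma_h\sqrt{d_h}$. A perturbation in the column space of $Q_0$ changes it by about $\tau\sigma_h\sqrt d$. The relative change is therefore $(\tau/\|\mu\|)\sqrt{d/d_h}$, whereas the proof of \cite[Lemma 5.3]{zhang} treats it as $\tau/\|\mu\|$. Since $d\gg d_h$, the adversary can send all attention to a noise token. Its own optimality condition forces the gradient in $Q,K$ to be small, so training does not repair this. Test noise produces a similar attack by chance, which gives part (b) of Theorem~\ref{thm:neg}.

\section{Conclusion}
The benign overfitting bounds of \cite{zhang} fail at the stated query--key initialization and hold at a smaller one. At the stated initialization, attention learning and benign overfitting survive for small perturbations. It remains open whether some intermediate scale gives learned attention together with robustness at radius $c\|\mu\|$.

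\begin{thebibliography}{99}\small
\bibitem{bartlett} P.~Bartlett, P.~Long, G.~Lugosi, A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{bubeck} S.~Bubeck, Y.~Cherapanamjeri, G.~Gidel, R.~Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. \emph{NeurIPS}, 2021.
\bibitem{chatterji} N.~Chatterji, P.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR}, 2021.
\bibitem{chen} J.~Chen, Y.~Cao, Q.~Gu. Benign overfitting in adversarially robust linear classification. arXiv:2112.15250.
\bibitem{daniely} A.~Daniely, H.~Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem{ds} K.~Davidson, S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
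\bibitem{dohmatob} E.~Dohmatob, A.~Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.
\bibitem{vit} A.~Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. \emph{ICLR}, 2021.
\bibitem{jiang} J.~Jiang, W.~Huang, M.~Zhang, T.~Suzuki, L.~Nie. Unveil benign overfitting for Transformer in vision: Training dynamics, convergence, and generalization. \emph{NeurIPS}, 2024. arXiv:2409.19345.
\bibitem{lovisotto} G.~Lovisotto et al. Give me your attention: Dot-product attention considered harmful for adversarial patch robustness. arXiv:2203.13639.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{magen} R.~Magen, S.~Shang, Z.~Xu, S.~Frei, W.~Hu, G.~Vardi. Benign overfitting in single-head attention. arXiv:2410.07746.
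\bibitem{sakamoto} K.~Sakamoto, I.~Sato. Benign overfitting in token selection of attention mechanism. arXiv:2409.17625.
\bibitem{smith} H.~L.~Smith. \emph{Monotone Dynamical Systems}. AMS, 1995.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{wang22} Y.~Wang, E.~Ullah, P.~Mianjy, R.~Arora. Adversarial robustness is at odds with lazy training. \emph{NeurIPS}, 2022. arXiv:2207.00411.
\bibitem{wang24} Y.~Wang, K.~Zhang, R.~Arora. Benign overfitting in adversarial training of neural networks. \emph{ICML}, 2024.
\bibitem{zhang} J.~Zhang, M.~Ding, S.~Fu, J.~Zhang, D.~Wang. Benign overfitting in adversarial training for Vision Transformers. arXiv:2604.19724, April 2026. Our statements and numbering refer to this version.
\bibitem{yzhang} Y.~Zhang, Z.~Wu, J.~Li, Y.~Liu. Understanding generalization in Transformers: Error bounds and training dynamics under benign and harmful overfitting. arXiv:2502.12508.
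\end{thebibliography}

\appendix

\section{Basic Calculation}

\textbf{Normalization.}
Divide the data and $\tau$ by $\|\mu\|$, multiply $Q,K,W_V$ by $\|\mu\|$, and multiply $\eta$ by $\|\mu\|^2$. This preserves the algorithm and the hypotheses, so we assume $\|\mu\|=1$. Put
\[
R=\sigma_p\sqrt d=\SNR^{-1},\quad b=\min\{1,R\},\quad \omega=\|w_O\|^2,\quad \kappa=\sigma_h^2d_h,\quad \nu=\sigma_h\sqrt d.
\]
Then $B=\max\{1,R\}$ and $Bb=R$. Condition~\ref{cond} gives
\begin{equation}\label{sizes}
B^2\le N,\qquad \eta T\le\frac\lambda\epsilon,\qquad
\sqrt{d_h}\ge\frac{\lambda^5NB^2}{\epsilon b^2},\qquad
\sqrt{\frac d{d_h}}\ge\frac{\lambda^5N}\epsilon,\qquad
\zeta:=\frac{\lambda B^2}{\sqrt d}\le\frac{\epsilon^2b^2}{\lambda^2N^2}.
\end{equation}
Under \eqref{window} it also gives
\begin{equation}\label{kappa}
\kappa b^2\ge\frac{\lambda^3N}\epsilon,\qquad
\kappa\zeta\le\lambda^{-1},\qquad
\eta\kappa B^4\le1,\qquad
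\frac{\eta T\kappa B^4}{\sqrt d}\le\lambda^{-4}.
\end{equation}
None of the constants $c,C$ below depends on $C_0$.

\textbf{Update rules.}
For an input with label $y$, define the \emph{values} $u_j=y\ip{x_j}{v}$. Then $yf=\sum_ja_ju_j$ and
\begin{equation}\label{J}
J_{lj}:=\frac{\partial(yf)}{\partial z_{lj}}=\frac1Mp_{lj}\Big(u_j-\sum_ip_{li}u_i\Big),\qquad \sum_jJ_{lj}=0.
\end{equation}
An additional index $n$ on $a$, $u$ or $J$ refers to the current adversarial example $\tilde X_n$. Let $g_n=1/(1+e^{m_n})$ and $Z=\binom QK\in\R^{2d\times d_h}$. The chain rule gives
\begin{gather}
v_{t+1}=v_t+\frac{\eta\omega}N\sum_{n,j}g_ny_na_{nj}\tilde x_{nj},\label{vup}\\
Z_{t+1}=(I+H_t)Z_t,\qquad
H_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad
G_t=\frac\eta N\sum_{n,l,j}g_nJ_{nlj}\tilde x_{nl}\tilde x_{nj}^\top.\label{Zup}
\end{gather}

\section{Concentration Inequalities}

Besides Hoeffding's inequality, we use three standard facts.
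\begin{itemize}[itemsep=0pt]
\item Consider a sum of $m\ge\lambda$ independent terms, each a product of two centered Gaussians of variance at most $1$. It is within $C\sqrt{\lambda m}$ of its mean, except with probability $e^{-5\lambda}$ \cite[Lemma 2.7.7, Theorem 2.8.1]{vershynin}.
\item For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+r$ of $\sqrt m$, except with probability $2e^{-r^2/2}$ \cite[Theorem II.13]{ds}.
\item A $1$-Lipschitz function of an $\mathcal N(0,\sigma^2I)$ vector exceeds its mean by $r$ with probability at most $e^{-r^2/(2\sigma^2)}$ \cite[Theorem 5.6]{blm}.
\end{itemize}

Let $(X_0,y_0)$ be an independent test sample, and let $U=[Q\ K]\in\R^{d\times2d_h}$. Let $\Pi$ be the projection onto the orthogonal complement of $v_0$ and all training tokens.

\begin{lemma}\label{conc}
With probability at least $1-\delta^2$, the following hold for all tokens $x,x'$ and all distinct noise tokens $\xi,\xi'$ of $X_0,\dots,X_N$.
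\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each label occurs at least $N/4$ times in the training set.
\item $\big|\|\xi\|^2-R^2\big|$ and $|\ip\xi{\xi'}|$ are at most $CR^2\sqrt{\lambda/d}$.
\item $\|v_0\|\le1/B$ and $|\ip x{v_0}|\le d^{-1/2}$. The distance from $v_0$ to the span of the training tokens is at least $\sigma_V\sqrt{\omega d}/2$.
\item All singular values of $U_0$ and $\Pi U_0$ lie in $[3\nu/4,2\nu]$.
\item $|x^\top Ex'|\le CB^2\sigma_h^2\sqrt{\lambda d_h}$ for each $E\in\{Q_0K_0^\top,\ Q_0Q_0^\top-\kappa I,\ K_0K_0^\top-\kappa I\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hoeffding's inequality gives (i). The first fact gives (ii), and gives (v) after conditioning on the tokens. Since $v_0\sim\mathcal N(0,\omega\sigma_V^2I)$, the first and third facts give (iii). The second gives (iv), because $\Pi$ is independent of $U_0$ and has rank at least $d-NM-1$. Take a union bound over these $O(N^2)$ events.
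\end{proof}

By Markov's inequality, with probability at least $1-\delta$ the training set and initialization are such that (i)--(v) hold with conditional probability at least $1-\delta$ over $(X_0,y_0)$. \emph{We fix such a training set and initialization from now on.}

By (ii) and Gershgorin's theorem, the matrix whose rows are the training noise tokens has norm at most $2R$. The signal tokens and the perturbations contribute Frobenius norm $O(\sqrt N)$, since $\tau\le1$ throughout. Hence the matrix $\mathbf X$ of all perturbed training tokens has norm $O(\sqrt N)$. The sum in \eqref{vup} is $\mathbf X^\top$ applied to a vector of norm at most $\sqrt N\max_ng_n$. The sum in \eqref{Zup} is $\mathbf X^\top\operatorname{diag}(g_nJ_n)\mathbf X$, with $M\times M$ blocks $J_n$. Therefore, for $t\le T$,
\begin{equation}\label{steps}
\|v_{t+1}-v_t\|\le C\eta\max_ng_n,\qquad
\|H_t\|\le C\eta\max_ng_n\max_{n,j}|u_{nj}|,\qquad
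\|v_t\|\le\frac{C\lambda}\epsilon\le\epsilon^{-2}.
\end{equation}

\section{Benign Overfitting in Case A}

We prove by induction that
\begin{equation}\label{Zsmall}
\|Z_t\|^2\le\epsilon^4B^{-5}\qquad(t\le T).
\end{equation}
This holds at $t=0$ by \eqref{small}, since $\|Z_0\|^2\le8\sigma_h^2d$. Assume it up to time $t$, and let $s\le t$.

\textbf{Step 1: The model is nearly linear.}
Consider an input whose tokens have norm at most $3B$. Its logits are $O(\epsilon^4B^{-3})$, so
\begin{equation}\label{unif}
p_{lj}=\frac1M+O(\epsilon^4B^{-3}),\qquad
\Big\|\sum_ja_jx_j-\frac1M\sum_jx_j\Big\|\le C\epsilon^4B^{-2}.
\end{equation}
Let $\bar x_n=\frac{y_n}M\sum_jx_{nj}$. The same signed mean for $\tilde X_n$ is $\bar x_n+e_n$, where $\|e_n\|\le\tau$. Suppose $v_s\ne0$ and put $\hat v=v_s/\|v_s\|$. The adversary does at least as well as by adding $-\tau y_n\hat v$ to every token, so $\ip{e_n}{\hat v}\le-\tau+C\epsilon^4B^{-2}$. Expanding the square gives $\|e_n+\tau\hat v\|\le C\epsilon^2/B$. Whether or not $v_s=0$, we obtain
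\begin{equation}\label{lin}
m_n=\ip{\bar x_n}{v_s}-\tau\|v_s\|+O(\epsilon^2),\qquad
v_{s+1}=v_s+\frac{\eta\omega}N\sum_ng_n\big(\bar x_n+e_n+O(\epsilon^4B^{-2})\big).
\end{equation}

\textbf{Step 2: Margins within a class stay close.}
Put $r_{nj}(s)=y_n\ip{\xi_{nj}}{v_s}$. For two samples $n,n'$ with the same label, put
\[
D(s)=\ip{\bar x_n-\bar x_{n'}}{v_s}=\frac1M\sum_{j\ge2}\big(r_{nj}(s)-r_{n'j}(s)\big).
\]
If $\|v_s\|>1/B$, then Step 1 and Lemma~\ref{conc}(ii) give
\[
r_{nj}(s+1)=(1-\beta)r_{nj}(s)+\frac{\eta\omega R^2}{NM}g_n+O(\eta\epsilon^2),\qquad
\beta=\frac{\eta\omega\tau}{N\|v_s\|}\sum_ig_i\in[0,\tfrac12].
\]
By the mean value theorem, $g_n-g_{n'}=-\beta'(D(s)+O(\epsilon^2))$ with $0\le\beta'\le1/4$. Since $R^2\le N$, subtracting the recursions for $n$ and $n'$ gives $|D(s+1)|\le|D(s)|+C\eta\epsilon^2$.

If instead $\|v_s\|\le1/B$, then $\|v_{s+1}\|\le2/B$ by \eqref{steps}. In that case $r_{nj}(s+1)$ and $D(s+1)$ are $O(1)$, as they are at time $0$. Since $\eta T\epsilon^2\le1$, the two cases together give
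\begin{equation}\label{close}
|D(s)|\le C,\qquad |r_{nj}(s)|\le C+C\eta\sum_{s'<s}g_n(s').
\end{equation}

\textbf{Step 3: The smaller class margin grows.}
Let $\bar x^y$ be the average of $\bar x_n$ over the samples with label $y$. Then
\begin{equation}\label{classmean}
\|\bar x^y-y\mu_y/M\|\le CR/\sqrt N,\qquad \ip{\bar x^y}{\bar x_n}\ge M^{-2}\mathbf 1\{y_n=y\}-\epsilon^2.
\end{equation}
Put $m^y=\ip{\bar x^y}{v}-\tau\|v\|$, $m_*=\min_ym^y$ and $g_*=1/(1+e^{m_*})$. By \eqref{lin} and \eqref{close}, $m_n=m^{y_n}+O(1)$. Thus $g_n\le Cg_*$ for all $n$, and $\|v_{s+1}-v_s\|\le C\eta g_*$. Now \eqref{lin} and \eqref{classmean} give
\[
m^y(s+1)-m^y(s)\ge\frac{\eta\omega}{NM^2}\sum_{n:\,y_n=y}g_n-C\eta g_*(\tau+\epsilon^2).
\]
If $m^y\le m_*+1$, each $g_n$ in this sum is at least $cg_*$. The right side is then at least $c\eta g_*$, because $\tau$ is below a small constant. If $m^y>m_*+1$, then $m^y(s+1)\ge m_*(s)+1/2$. Hence $m_*(s+1)\ge m_*(s)+c\eta g_*(s)$.

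Since $m_*(0)\ge-C$, it follows that $e^{m_*}g_*\ge c$, so $e^{m_*}$ gains at least $c\eta$ per step. Consequently
\begin{equation}\label{rate}
e^{m_*(s)}\ge c(1+\eta s),\qquad \max_ng_n(s)\le\frac C{1+\eta s}.
\end{equation}

\textbf{Step 4: Closing the induction.}
We have $\sum_{s\le T}\eta/(1+\eta s)\le C\log(1/\epsilon)$. By \eqref{steps}, \eqref{close} and \eqref{rate}, both $\|v_s\|$ and $|r_{nj}(s)|$ are $O(\log(1/\epsilon))$, and therefore so is $|u_{nj}(s)|$. A second use of \eqref{steps} gives $\sum_{s\le t}\|H_s\|\le C\log^2(1/\epsilon)$. Thus
\[
\|Z_{t+1}\|^2\le8\sigma_h^2d\,e^{C\log^2(1/\epsilon)}.
\]
If the constant in \eqref{small} is large enough, this proves \eqref{Zsmall} at time $t+1$.

\textbf{Training loss and test error.}
For large $C_0$, \eqref{rate} shows that all $m_n(T)$ and $m^y(T)$ are at least $\log(1/\epsilon)$. Hence $L_S^{\rob}(\theta_T)\le\epsilon$. Since $\|v_T\|\le C\log(1/\epsilon)$, we also have $m^y(T)\ge c_1\|v_T\|>0$ for a constant $c_1$. By \eqref{classmean} and $R^2/N\le1/C_0$,
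\[
\frac yM\ip{\mu_y}{v_T}-\tau\|v_T\|\ge\frac{c_1}2\|v_T\|.
\]
Suppose that every noise token of a test sample satisfies $\|\xi_j\|\le R+1$ and $y\ip{\xi_j}{v_T}\ge-c_1\|v_T\|/4$. By \eqref{unif}, every perturbation of it has
\[
yf\ge(c_1/4-C\epsilon^4)\|v_T\|>0.
\]
By Gaussian concentration, the supposition fails with probability at most $2Me^{-c/\sigma_p^2}$. Finally, $\sigma_p^{-2}=d\SNR^2\ge d/N$ is large, so the factor $2M$ can be absorbed into the exponent. \qed

\section{Benign Overfitting in Case B}\label{app:B}

To each perturbed token $\tilde x$ of $X_0,\dots,X_N$ we attach two vectors in $\R^{2d}$, called \emph{atoms}. The query atom is $\phi=(\tilde x,0)$. The key atom is $\psi=(0,\tilde x)$ for a signal token and $\psi=(0,-\tilde x)$ for a noise token. All admissible perturbations are included. Define
\[
\Gamma_t(\alpha,\beta)=\ip{Z_t^\top\alpha}{Z_t^\top\beta}.
\]
On any perturbed sample, $z_{l1}=\Gamma_t(\phi_l,\psi_1)$ and $z_{lj}=-\Gamma_t(\phi_l,\psi_j)$ for $j\ge2$.

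By Lemma~\ref{conc}(ii) and $\tau\le B/\sqrt d$, perturbations of tokens $x,x'$ satisfy
\begin{equation}\label{orth}
\big|\ip{\tilde x}{\tilde x'}-\|x\|^2\mathbf 1\{x=x'\}\big|\le\zeta.
\end{equation}
By (iv) and (v), every atom has $\|Z_0^\top\alpha\|\le C\sqrt\kappa B$. Perturbing the tokens therefore changes $\Gamma_0$ by at most $C\tau\nu\sqrt\kappa B\le C\lambda^{-3/2}$. The error in (v) is $O(1/\lambda)$. Using \eqref{kappa}, we get for all atoms
\begin{equation}\label{init}
-1/\kappa\le\ip\alpha\beta\le CB^2,\qquad \Gamma_0(\alpha,\beta)\ge-1.
\end{equation}
Moreover, $\Gamma_0(\alpha,\beta)\ge\kappa-1$ for two query atoms, or two key atoms, of the same signal $\mu_y$.

Let $u^\circ$ and $J^\circ$ denote $u$ and $J$ computed with $v_s-v_0$ in place of $v_s$. By (iii), they differ from $u$ and $J$ by $O(d^{-1/2})$. Define
\begin{align*}
\gamma_y(t)&=\frac{\eta\omega}N\sum_{s<t}\sum_{n:\,y_n=y}g_na_{n1},&
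\rho_n(t)&=\frac{2\eta\omega R^2}N\sum_{s<t}g_n(1-a_{n1}),\\
h_{nl}(s)&=\frac\eta Ng_n|J^\circ_{nl1}|,&
h(s)&=\sum_{n,l}h_{nl}(s)+\eta d^{-1/2}.
\end{align*}
Sums over $n$ run over the training samples, and $\rho_0=0$. Thus $\gamma$ measures signal learning, $\rho$ measures noise memorization, and $h$ measures the size of the attention update. Write $\chi_t=\min\{\eta t,1\}$. For a small constant $c_2\le1/2$ fixed in Step 1, we prove the following for $t\le T$:
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item $\Gamma_t(\alpha,\beta)\ge\Gamma_s(\alpha,\beta)-1$ for all atoms and all $s\le t$;
\item $B^2\sum_{s<t}h(s)\le\epsilon$;
\item $\rho_n(t)\le c_2\chi_t$ for all $n$.
\end{enumerate}
These are trivial at $t=0$. Assume them up to time $t$, and let $s\le t$.

\textbf{Step 1: The signal has the dominant value.}
Consider any perturbation of any $X_n$, $0\le n\le N$, and let $y$ be its label. By (I1) and \eqref{init}, $z_{l1}\ge-2$ and $z_{lj}\le2$ for $j\ge2$. Hence $p_{l1}\ge p_0:=e^{-4}/M$. Summing \eqref{vup}, and using \eqref{orth} and $\omega\eta s\zeta\le\epsilon\chi_s$, gives
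\begin{equation}\label{values}
|u_1^\circ-\gamma_y(s)|\le\epsilon\chi_s,\qquad
|u_j^\circ|\le\rho_n(s)+\epsilon\chi_s\le(c_2+\epsilon)\chi_s\quad(j\ge2).
\end{equation}
In particular $m_n\le\gamma_y+1$, so $g_n\ge ce^{-\gamma_y}$. Thus $e^{\gamma_y}$ gains at least $c\eta$ per step, and
\begin{equation}\label{gamma}
\log(1+c\eta s)\le\gamma_y(s)\le\omega\eta s.
\end{equation}
Hence $\gamma_y(s)\ge c\chi_s$, with $c$ independent of $c_2$. Fix $c_2$ so small that \eqref{values} implies $\gamma_y/2\le u_1^\circ\le2\gamma_y$ and $|u_j^\circ|\le p_0u_1^\circ/2$ for $j\ge2$. Then $\sum_ip_{li}u_i^\circ\ge p_0u_1^\circ/2\ge u_j^\circ$ for $j\ge2$. By \eqref{J},
\begin{equation}\label{signs}
J_{lj}^\circ\le0\quad(j\ge2),\qquad
J_{l1}^\circ=\sum_{j\ge2}|J_{lj}^\circ|=\frac{p_{l1}}M\sum_{j\ge2}p_{lj}(u_1^\circ-u_j^\circ)\asymp\gamma_y(1-p_{l1}).
\end{equation}
The same lower bound on the row averages gives
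\begin{equation}\label{margin}
yf\ge p_0\gamma_y/4-1.
\end{equation}
It follows that $g_n\gamma_{y_n}\le C$ and $h(s)\le C\eta$.

\textbf{Step 2: Inner products nearly increase.}
By \eqref{signs} and the signs chosen for the key atoms,
\[
H_s=\frac\eta N\sum_{n,l,j}g_n\big(|J_{nlj}^\circ|+O(d^{-1/2})\big)\big(\phi_{nl}\psi_{nj}^\top+\psi_{nj}\phi_{nl}^\top\big).
\]
The absolute values of the weights sum to $O(h(s))$. So both $\|Z_s\|$ and $\sup_\alpha\|Z_s^\top\alpha\|$ grow by a factor of at most $1+CB^2h(s)$ per step. By (I2),
\begin{equation}\label{norms}
\|Z_s\|\le C\nu,\qquad \|Z_s^\top\alpha\|\le C\sqrt\kappa B.
\end{equation}
Now expand
\[
\Gamma_{s+1}(\alpha,\beta)-\Gamma_s(\alpha,\beta)=\Gamma_s(H_s\alpha,\beta)+\Gamma_s(\alpha,H_s\beta)+\Gamma_s(H_s\alpha,H_s\beta).
\]
The first two terms are weighted sums of products of two factors. One factor is an inner product of atoms and lies in $[-1/\kappa,CB^2]$. The other is a value of $\Gamma_s$ on atoms and lies in $[-2,C\kappa B^2]$. Each product therefore lies in $[-CB^2,C\kappa B^4]$. The third term has absolute value at most $C\kappa B^6h(s)^2\le CB^2h(s)$, by \eqref{kappa}. Hence
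\begin{equation}\label{mono}
\Gamma_{s+1}(\alpha,\beta)-\Gamma_s(\alpha,\beta)\ge-CB^2h(s)-C\eta\kappa B^4d^{-1/2}.
\end{equation}
Over all $s\le t$ these losses total at most $C(\epsilon+\eta B^2+\lambda^{-4})\le1$. This proves (I1) at time $t+1$.

\textbf{Step 3: The softmax saturates.}
For a training token $x$ with label $y$, put
\[
A_x(s)=\sum_{s'<s}\ \sum_{(n,l):\,x_{nl}=x}h_{nl}(s'),\qquad \Lambda_x(s)=\frac\kappa4\|x\|^2A_x(s).
\]
In Step 2, take $\alpha$ to be a query atom of $x$ and $\beta$ a key atom of $\mu_y$. The terms with $x_{nl}=x$ and $j=1$ contain the product
\[
\ip{\phi_{nl}}\alpha\,\Gamma_s(\psi_{n1},\beta)\ge(\|x\|^2-\zeta)(\kappa-2)\ge\kappa\|x\|^2/4.
\]
Keeping these terms in \eqref{mono} and summing shows that $z_{l1}\ge\Lambda_x(s)-2$ in every row whose query comes from $x$. Such a row has $1-p_{l1}\le Ce^{-\Lambda_x(s)}$. By \eqref{signs} and $g_n\gamma_y\le C$,
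\[
0\le\Lambda_x(s+1)-\Lambda_x(s)\le C\eta\kappa B^2e^{-\Lambda_x(s)}\le C.
\]
So $e^{\Lambda_x}$ gains at most $C\eta\kappa B^2$ per step, and $e^{\Lambda_x(t+1)}\le1+C\eta T\kappa B^2\le d$. Therefore
\begin{equation}\label{Ax}
A_x(t+1)\le\frac{4\lambda}{\kappa\|x\|^2}.
\end{equation}
Summing over the two signals and the $N(M-1)$ noise tokens gives
\[
B^2\sum_{s\le t}h(s)\le\frac{C\lambda N}{\kappa b^2}+\frac{B^2\eta T}{\sqrt d}\le\frac{C\epsilon}{\lambda^2}.
\]
This proves (I2) at time $t+1$.

For (I3), the steps with $\eta s\le1$ contribute at most $4\omega R^2\chi_{t+1}/N$ to $\rho_n(t+1)$. At later steps $\gamma_y\ge c$, so \eqref{signs} gives $\frac\eta Ng_n(1-a_{n1})\le Ch(s)$. These steps contribute at most $C\epsilon$, and they occur only if $\chi_{t+1}=1$. For large $C_0$ the total is at most $c_2\chi_{t+1}$. The induction is complete.

\textbf{Attention, training loss and test error.}
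Fix a training row $(n,l)$. For $1\le\eta s\le2$, \eqref{gamma} gives $\gamma_{y_n}\asymp1$ and $g_n\ge c$, so $h_{nl}(s)\ge c\eta(1-p_{l1})/N$. By \eqref{Ax}, the adversarial example at one of these times has
\[
1-p_{l1}\le\frac{C\lambda N}{\kappa b^2}\le\frac{C\epsilon}{\lambda^2}.
\]
By (I1), its gaps $z_{l1}-z_{lj}$ lose at most $2$ between that time and $T$. By \eqref{norms}, passing to any other perturbation changes them by at most $C\tau\nu\sqrt\kappa B\le1$. So at time $T$ every perturbed training sample has $p_{l1}\ge1-\epsilon$.

Now \eqref{values} and \eqref{gamma} give, for large $C_0$,
\[
m_n(T)\ge(1-\epsilon)\log(cC_0/\epsilon)-1\ge\log(1/\epsilon).
\]
Hence $L_S^{\rob}(\theta_T)\le\epsilon$. Finally, the right side of \eqref{margin} is positive at time $T$. So every perturbation of $X_0$ is classified correctly whenever the conclusions of Lemma~\ref{conc} hold. This gives $L_D^{\rob}(\theta_T)\le\delta$. \qed

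\section{Proof of Theorem~\ref{thm:neg}}

Both parts use the following fact. If $\|U\|\le C\nu$ and $\xi$ is a fresh noise token, then $\mathbb E\|U^\top\xi\|^2\le2d_h\sigma_p^2\|U\|^2\le C\kappa R^2$. By Gaussian concentration, except with probability $Ce^{-cd_h}$, all noise tokens of a test sample satisfy
\begin{equation}\label{typical}
\|x\|\le2B,\qquad \|U^\top x\|\le C\sqrt\kappa B.
\end{equation}

\subsection{Robust Loss and Robust Error}

Since $\tau\ge N^{-1/2}$, \eqref{sizes} gives
\begin{equation}\label{power}
\tau\nu\ge\lambda^5\sqrt\kappa B/\epsilon.
\end{equation}

\textbf{The attention weights $Q,K$ stay near their initialization.}
We show by induction that $\|U_t-U_0\|\le\sqrt\kappa$. While this holds, the singular values of $U=U_t$ lie in $[\nu/2,3\nu]$, and all clean training tokens satisfy \eqref{typical}.

Fix an adversarial example, with tokens $\tilde x_l=x_l+\Delta_l$. Let $\pi_l\in\R^{2d_h}$ be the gradient of $yf$ in the query--key pair $U^\top\tilde x_l$, with the values held fixed. Then
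\[
\nabla_l:=\nabla_{\tilde x_l}(yf)=ya_lv+U\pi_l,\qquad \nabla_U(yf)=\sum_l\tilde x_l\pi_l^\top.
\]
First-order optimality on the ball of radius $\tau$ gives $\ip{\nabla_l}{\Delta_l}=-\tau\|\nabla_l\|$. Hence
\[
\ip{U\pi_l}{\Delta_l}\le-\tau\|U\pi_l\|+2\tau a_l\|v\|\le-\tfrac12\tau\nu\|\pi_l\|+2a_l\|v\|.
\]
By \eqref{typical} and \eqref{power}, $\ip{\pi_l}{U^\top x_l}\le\frac14\tau\nu\|\pi_l\|$. Adding these and summing over $l$, we get
\[
\sum_l\ip{\pi_l}{U^\top\tilde x_l}\le-\frac{\tau\nu}4\sum_l\|\pi_l\|+2\|v\|.
\]
The logits are homogeneous of degree two in the query--key pairs, so the left side equals $2\sum_{l,j}J_{lj}z_{lj}$. The rows of $J$ sum to zero, so this equals $2\sum_{l,j}J_{lj}\log p_{lj}$. Each row of $p$ has entropy at most $\log M$. By \eqref{J}, the left side is therefore at least $-4\log M\cdot\max_j|u_j|\ge-CB\|v\|$. We conclude that
\[
\sum_l\|\pi_l\|\le\frac{CB\|v\|}{\tau\nu},\qquad \|\nabla_U(yf)\|\le\frac{CB^2\|v\|}{\tau\nu}.
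\]
Summing over the steps, and using \eqref{steps}, \eqref{power} and \eqref{kappa}, closes the induction:
\[
\|U_{t+1}-U_0\|\le\frac{CB^2\lambda^2}{\epsilon^2\tau\nu}\le\frac{CB}{\lambda^3\epsilon\sqrt\kappa}\le\sqrt\kappa.
\]

\textbf{The attack.}
Fix $t\le T$ and a sample whose tokens satisfy \eqref{typical}. Write $v=\|v\|\hat v$ with $\|\hat v\|=1$, and choose a unit vector $e$ with $\|Q^\top e\|\ge\nu/2$. For one choice of sign, the vector
\[
\Delta=-\frac\tau2y\hat v\pm\frac\tau{16}e
\]
has $q:=Q^\top\Delta$ of norm at least $\tau\nu/32$. Since the singular values of $U$ are at least $\nu/2$, there is $\Delta'$ with
\[
\|\Delta'\|\le\frac\tau{16},\qquad Q^\top\Delta'=0,\qquad K^\top\Delta'=\frac{\tau\nu}{32}\frac q{\|q\|}.
\]
Add $\Delta$ to every token, and also add $\Delta'$ to token $2$. This is an admissible perturbation. By \eqref{power}, for all $l$ and all $j\ne2$,
\[
z_{l2}-z_{lj}=\Big\langle q+O(\sqrt\kappa B),\ \frac{\tau\nu}{32}\frac q{\|q\|}+O(\sqrt\kappa B)\Big\rangle\ge c\tau^2\nu^2\ge\kappa.
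\]
Thus $a_2\ge1-Me^{-\kappa}$. Since $\kappa\ge N\ge B/\tau$, the perturbed sample has
\begin{equation}\label{attack}
yf\le y\ip{\xi_2}v-\frac{3\tau}8\|v\|+CBe^{-\kappa}\|v\|\le\Big(y\ip{\xi_2}{\hat v}-\frac\tau4\Big)\|v\|.
\end{equation}

For a test sample, the last bracket is positive with probability at most $e^{-\tau^2/(32\sigma_p^2)}$. Here $\tau^2/\sigma_p^2\ge d/N^2\ge d_h$. Hence $L_D^{\rob}(\theta_t)\ge1-Ce^{-cd_h}\ge1-\delta$.

For the training set, $\|N^{-1}\sum_ny_n\xi_{n2}\|\le2R/\sqrt N$. If $\tau\ge8R/\sqrt N$, then \eqref{attack} gives $N^{-1}\sum_nm_n\le0$. Jensen's inequality yields $L_S^{\rob}(\theta_t)\ge\ell(0)=\log2$. This proves (a).

\subsection{Clean Error}

Let $\tau=0$, and fix $t\le T$ and a label $y$. By Appendix~\ref{app:B},
\[
\|U_t\|\le C\nu,\qquad \|U_t^\top\mu_y\|\le C\sqrt\kappa B,\qquad \|Q_t^\top\mu_y\|^2\ge\kappa-2.
\]
All updates of $v$ and of the columns of $U$ lie in the span of the training tokens. Thus $\Pi v_t=0$ and $\Pi U_t=\Pi U_0$.

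Let $e$ be the unit vector along $Q_t^\top\mu_y$, and let $r=C_1\sqrt\kappa B$ for a large constant $C_1$. By Lemma~\ref{conc}(iv), there is $\Delta$ in the range of $\Pi$ with
\[
Q_t^\top\Delta=K_t^\top\Delta=re,\qquad \|\Delta\|\le2r/\nu.
\]
Shift every noise token of a test sample by $\Delta$. No value $u_j$ changes. If the unshifted tokens satisfy \eqref{typical}, then after the shift, for $l,j\ge2$,
\begin{align*}
z_{1j}-z_{11}&=\|Q_t^\top\mu_y\|\big(r+O(\sqrt\kappa B)\big)\ge\kappa,\\
z_{lj}-z_{l1}&=\big\langle re+O(\sqrt\kappa B),\ re+O(\sqrt\kappa B)\big\rangle\ge\kappa.
\end{align*}
So the shifted sample has $a_1\le e^{-\kappa}$.

The values $u_2,\dots,u_M$ are independent centered Gaussians. By Lemma~\ref{conc}(iii) and $R\ge d^{-1/4}$, their standard deviation is at least $\sigma_p\sigma_V\sqrt{\omega d}/2\ge d^{-3}$. With probability at least $c$, all of them are below $-d^{-3}$ and \eqref{typical} holds. Since $\kappa\ge\lambda^3$ and $\epsilon^{-2}\le d$, the shifted sample then has
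\[
yf\le e^{-\kappa}\epsilon^{-2}-d^{-3}/2<0.
\]

The shift is orthogonal to $\mu_\pm$ and does not depend on the test noise. The density of the shifted noise relative to the original noise therefore has second moment $\exp((M-1)\|\Delta\|^2/\sigma_p^2)$. By the Cauchy--Schwarz inequality,
\[
c^2\le\mathbb P\big(yf(X,\theta_t)\le0\mid y\big)\cdot\exp\big((M-1)\|\Delta\|^2/\sigma_p^2\big).
\]
Finally, $\|\Delta\|^2/\sigma_p^2\le Cd_hB^2/R^2=Cd_h\max\{1,\SNR^2\}$. This proves (b). \qed

\end{document}
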